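# Variational Monte Carlo for Quantum Excited States at the Optimal Number of Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-network variational Monte Carlo (VMC) for $K$ electronic states involves a trade-off. Natural excited states VMC (NES-VMC) minimizes the exact subspace energy with unbiased, zero-variance estimates, but evaluates $K^2$ Laplacians per walker. Penalty-based methods and NestedLoRA-VMC evaluate $K$, but they change the objective and keep a noisy overlap term at the solution. We show that the cost of the exact objective is set by the condition number $\kappa$ of the overlap matrix. Reaching the accuracy of $B$ NES-VMC walkers takes $\Theta(K^2+KB\min\{\kappa,K\})$ Laplacians in the worst case. For bounded $\kappa$ and $B\ge K^2$, our estimator, Dual-VMC, attains this bound with one chain per state and only rough knowledge of the norms. It estimates the subspace energy and its gradient without bias, has finite variance without clipping, and has zero variance on every invariant subspace. It needs $O(K)$ Laplacians and $O(K^2)$ forward evaluations per walker, and we prove that both orders are optimal for the energy.

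## 1 Introduction

Computing the excited states of a molecule means finding several low eigenfunctions of a Hamiltonian $\mathcal H$ in $3n_{\mathsf{el}}$ variables, where $n_{\mathsf{el}}$ is the number of electrons. Neural-network VMC does this by stochastic optimization. Its most expensive operation is the Laplacian in $\mathcal H\psi$, which costs about $3n_{\mathsf{el}}$ forward evaluations. Its precision rests on the *zero-variance principle*: the Monte Carlo noise vanishes as the ansatz becomes exact.

For $K$ states, current methods offer either few Laplacians or zero variance. *NES-VMC* [2] minimizes the energy of the subspace spanned by the ansatzes. It has no free parameter and keeps the zero-variance principle, but it applies $\mathcal H$ to all $K$ ansatzes at each of $K$ configurations. *Penalty-based methods* [3–7] apply $\mathcal H$ once per state and separate the states with a weighted overlap term. *NestedLoRA-VMC*, due to Jeong, Ryu, Yun and Wornell [1], removes the tuning of these weights through a low-rank approximation principle. Its gradient still contains an overlap term, which is heavy-tailed even at the exact eigenstates and is biased by clipping. Its practical form also uses a reference energy for each network.

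We ask whether the objective had to change at all. The Hamiltonian enters the subspace energy linearly, one ansatz at a time. All coupling between the states passes through the *dual basis*, which does not involve $\mathcal H$. The main obstacle is that the dual basis depends on the inverse overlap matrix and on the norms of the ansatzes, and per-state sampling provides neither.

**Contributions.** We overcome this obstacle and determine the cost of the exact objective.

- Dual-VMC gives unbiased, zero-variance estimates of the subspace energy and its gradient from per-state chains. For bounded $\kappa$, it has the variance guarantee of NES-VMC at the cost order of NestedLoRA-VMC (Theorem 3.1). The densities of different states need not overlap.
- The number of Laplacians needed to reach the accuracy of $B$ NES-VMC walkers is $\Theta(K^2+KB\min\{\kappa,K\})$ (Theorem 4.1). Thus $K^2$ Laplacians are needed once per batch, but are needed for every walker only when the basis is ill-conditioned.
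- Under per-state sampling, $\Omega(K^2B)$ network evaluations are necessary even for orthonormal ansatzes (Theorem 4.2).

**Organization.** Section 2 sets up the problem. Section 3 constructs the estimator, Section 4 states the optimality results, and Section 5 discusses limitations. Related work and all remaining proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal H$ be self-adjoint on a closed subspace of the real $L^2$ space of a $\sigma$-finite measure $dx$. The electronic Hamiltonian on antisymmetric functions is the main example. Let $\psi_1,\dots,\psi_K$ be linearly independent ansatzes in its domain. Write $\psi(x)\in\mathbb R^K$ for their values and set $h_k=\mathcal H\psi_k$. A *forward evaluation* returns one value $\psi_k(x)$, and a *Laplacian* returns one value $h_k(x)$.

We write $C$ and $c$ for positive universal constants, and $C_\kappa$ for a quantity bounded by a fixed polynomial in $\kappa$. For a random vector $\Theta$, $\operatorname{Var}\Theta=\mathbb E|\Theta-\mathbb E\Theta|^2$. A ratio is zero where its denominator vanishes.

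### 2.1 The subspace energy

Define
$$
\mathsf S=[\langle\psi_\ell,\psi_k\rangle]_{\ell k},\qquad \Lambda=\mathsf S^{-1}[\langle\psi_\ell,h_k\rangle]_{\ell k},\qquad \mathcal L=\operatorname{tr}\Lambda .
$$
If $\mathcal H$ has lowest eigenvalues $E_1\le\dots\le E_K$ below its essential spectrum, Ky Fan's principle [10] gives $\mathcal L\ge E_1+\dots+E_K$, with equality on the span of the corresponding eigenstates.

Let $P$ be the orthogonal projection onto the span of the ansatzes. The residuals and their total size are
$$
r_k=(1-P)h_k=h_k-\sum_\ell\psi_\ell\Lambda_{\ell k},\qquad V=\int r^\top\mathsf S^{-1}r=\|(1-P)\mathcal HP\|_{\mathsf{HS}}^2 .
$$
Thus $V=0$ exactly when the span is invariant under $\mathcal H$, and
$$
\sum_k\|r_k\|^2\le\|\mathsf S\|\,V. \tag{1}
$$
As in [1], each network $\psi_j$ has its own parameters $\theta_j$. We assume differentiability in the graph norm of $\mathcal H$ and write $J_j=\nabla_{\theta_j}\psi_j$. Differentiating $\mathcal L$ gives
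$$
\nabla_{\theta_j}\mathcal L=2\sum_k(\mathsf S^{-1})_{kj}\int J_j\,r_k . \tag{2}
$$

### 2.2 Prior works on excited states computation

**(1) NES-VMC.** A walker consists of $K$ configurations drawn from $\Phi^2$, where $\Phi=\det[\psi_k(x^i)]$. Its local energy is $\operatorname{tr}([\psi_k(x^i)]^{-1}[h_k(x^i)])$, which takes $K^2$ Laplacians.

By Cramer's rule, this local energy equals $\mathcal L+\sum_k\Phi_k/\Phi$, where $\Phi_k$ is $\Phi$ with $\psi_k$ replaced by $r_k$. In an orthonormal basis, $\Phi,\Phi_1,\dots,\Phi_K$ are mutually orthogonal and $\|\Phi_k\|=\|r_k\|\|\Phi\|$. Hence the mean is $\mathcal L$ and the variance is at most $V$, with equality if $\Phi\ne0$ almost everywhere [2, 8]. Our benchmark is therefore mean squared error $V/B$, which NES-VMC reaches with $K^2B$ Laplacians.

**(2) Per-state methods.** Penalty-based methods and NestedLoRA-VMC sample each Born density $p_k=\psi_k^2/\|\psi_k\|^2$ in its own chain. A batch of $B$ walkers takes $KB$ Laplacians and $K^2B$ forward evaluations. These methods do not estimate $\mathcal L$.

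## 3 Proposed method: Dual-VMC

**Table 1.** Comparison for a batch of $B\ge K^2$ walkers. The last column assumes bounded $\kappa$.

| | NES-VMC | Penalty, NestedLoRA-VMC | Dual-VMC |
|---|---|---|---|
| Objective | $\mathcal L$ | Surrogate | $\mathcal L$ |
| Overlap weight or reference energy | None | Used | None |
| Zero-variance gradient | Yes | No | Yes |
| Sampling | Joint chain | One chain per state | One chain per state |
| Laplacians | $K^2B$ | $KB$ | $O(KB)$ |
| Forward evaluations | $K^2B$ | $K^2B$ | $O(K^2B)$ |
| Output | Subspace | Ordered states | Subspace |

### 3.1 Estimation through the dual basis

Let $\tilde\psi=\mathsf S^{-1}\psi$, so that $\|\tilde\psi_k\|^2=(\mathsf S^{-1})_{kk}$. For any matrix $\Lambda^0$, set $f_k=h_k-\sum_\ell\psi_\ell\Lambda^0_{\ell k}$. Then
$$
\mathcal L=\operatorname{tr}\Lambda^0+\sum_k\langle\tilde\psi_k,f_k\rangle . \tag{3}
$$
Suppose that we could sample from $\tilde\psi_k^2/\|\tilde\psi_k\|^2$. Averaging $\|\tilde\psi_k\|^2f_k/\tilde\psi_k$ over $b$ samples for each $k$ would estimate (3) without bias, using $Kb$ Laplacians, with variance at most
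$$
\frac1b\sum_k(\mathsf S^{-1})_{kk}\|f_k\|^2 . \tag{4}
$$
For orthonormal ansatzes and $\Lambda^0=\Lambda$, this is $V/b$.

This ideal estimator cannot be run from per-state chains. Expanding $\tilde\psi_k$ and treating each term in its own chain replaces $(\mathsf S^{-1})_{kk}$ by the squared $\ell_1$ norm of a row of $\mathsf S^{-1}$. That can lose a factor of order $K$ even for bounded $\kappa$. Pooling the chains avoids the loss, but it needs the exact norm ratios, which are hard to estimate when the densities barely overlap.

### 3.2 Dual-VMC

Chain $k$ returns independent samples from $q_k=\phi_k^2/Z_k$. Here $\phi_k\ge|\psi_k|$ is a guiding function computed from network $k$ alone, and $Z_k=\|\phi_k\|^2$ is unknown. The choice $\phi_k=|\psi_k|$ is Born sampling.

**Assumption A.** The condition number of $\mathsf S$ is at most a known number $\kappa$, and $Z_k\le4\|\psi_\ell\|^2$ for all $k,\ell$.

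For Born sampling, the second condition says that the norms agree within a factor of two. Rescaling the networks does not change $\mathcal L$, and [1, 7] already maintain estimates of the norm ratios.

**Theorem 3.1 (Dual-VMC).** *Let Assumption A hold and let $B\ge K^2$. After a pilot of at most $C\kappa K^2\log(2\kappa K)$ Laplacians, the following estimates are available.*

*(a) An unbiased estimate of $\mathcal L$ with variance at most $V/B$, from at most $C\kappa KB$ further Laplacians. The same holds for the vector $(\operatorname{tr}X_a\Lambda)_a$, for any given matrices with $\sum_aX_aX_a^\top\preceq I$.*

*(b) If $|J_k|\le L\phi_k$ for all $k$, an unbiased estimate of $\nabla_\theta\mathcal L$ with variance at most $KL^2V/B$, from at most $C_\kappa B$ further Laplacians.*

*In expectation, each estimate uses at most $C_\kappa B$ samples per chain and $C_\kappa K^2B$ evaluations of individual $\psi_k$, $\phi_k$ and, in (b), $J_k$. The gradient estimate is unchanged when a constant is added to $\mathcal H$.*

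Both estimates are exact whenever the ansatzes span an invariant subspace, in any basis satisfying Assumption A. Part (a) needs only Born samples. So does part (b) when the scores $J_k/\psi_k$ are bounded. For ansatzes with moving nodes, take
$$
\phi_k^2=\psi_k^2+|J_k|^2/L^2,\qquad L\ge\max_k\|J_k\|/\|\psi_k\| .
$$
This at most doubles $Z_k$ and gives finite variance with no fourth-moment condition.

### 3.3 Implementation details

Put
$$
n=\sum_k\phi_k^2,\qquad \beta_k=\phi_k^2/n,\qquad D=\operatorname{diag}(Z_k),\qquad \mathsf R=D^{-1}\mathsf S,\qquad G=\mathsf R^{-1}=\mathsf S^{-1}D .
$$
Every step below is invariant under a common rescaling of the networks and guides. For the analysis we may therefore take $\min_k\|\psi_k\|=1$, which gives
$$
1\le Z_k\le4,\qquad \kappa^{-1}I\preceq\mathsf S\preceq\kappa I,\qquad \|G\|\le4\kappa . \tag{5}
$$
The three components use independent samples.

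#### 3.3.1 A pilot that removes the component in the span

Let $m=\lceil32\kappa\log(2K\kappa^2)\rceil$ and draw $2m$ samples from each chain. Define $\langle u,v\rangle_0=\frac1{2m}\sum_xu(x)v(x)/n(x)$, summing over all the samples. Redraw until $\hat{\mathsf S}=[\langle\psi_\ell,\psi_k\rangle_0]$ satisfies $\hat{\mathsf S}\succeq I/(16\kappa)$. Then spend $2mK^2$ Laplacians to form $\Lambda^0=\hat{\mathsf S}^{-1}[\langle\psi_\ell,h_k\rangle_0]$.

**Lemma 3.2.** *Each draw is accepted with probability at least $1/2$, and $\mathbb E\|f_k\|^2\le49\|r_k\|^2$.*

The pilot may be biased, because (3) holds for every $\Lambda^0$.

#### 3.3.2 An unbiased inverse of the overlap matrix

Fix an integer $M\ge K^2$ and set
$$
\delta=\frac1{4\kappa^2},\qquad p=1-\frac\delta2,\qquad m_i=\Big\lceil\frac{2K}\delta+Mp^{(i-1)/2}\Big\rceil,\qquad i_0=\Big\lceil\frac2\delta\log(KM)\Big\rceil .
$$
Let row $\ell$ of $\hat{\mathsf R}_i$ be the mean of $\psi_\ell\psi^\top/\phi_\ell^2$ over $m_i$ fresh samples from chain $\ell$. Let $\xi_i=1$ for $i\le i_0$. For $i>i_0$, let $\xi_i$ independently equal $1/p$ with probability $p$ and $0$ otherwise. Define
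$$
\hat G=\frac1\kappa\sum_{t\ge0}A_1\cdots A_t,\qquad A_i=\xi_i\,(I-\hat{\mathsf R}_i/\kappa).
$$
The sum ends at the first vanishing $\xi_i$.

**Lemma 3.3.** *We have $\mathbb E\hat G=G$ and $\operatorname{Var}\operatorname{tr}(\hat GX)\le\varepsilon\|X\|_F^2$ for every $X$, where $\varepsilon=C\kappa^4/M$. The expected number of samples per chain is at most $C\kappa^4M$.*

#### 3.3.3 Pooling the chains without norm ratios

Let $T_{\ell j}=\mathbb E_{q_\ell}[\beta_j]$. Since $Z_\ell T_{\ell j}=Z_jT_{j\ell}$, every number $\alpha$ satisfies
$$
\frac1{Z_\ell}=\frac{\alpha T_{\ell j}}{Z_j}+\frac{1-\alpha T_{j\ell}}{Z_\ell}. \tag{6}
$$
We use (6) to hand the share $\beta_j$ of an integral from chain $\ell$ to chain $j$, leaving a remainder with chain $\ell$. The identity is linear in $T$, so sample means keep it unbiased. When the two chains overlap, $\alpha\approx1/T_{j\ell}$ makes the remainder small. When they do not, the share itself is small. The proof balances these two effects exactly.

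Let $U_{k\ell}$ be vector-valued functions that can be evaluated without Laplacians and satisfy $|U_{k\ell}|\le u_{k\ell}\phi_\ell$ for constants $u_{k\ell}$. Define
$$
W_k=\sum_\ell\frac{U_{k\ell}}{Z_\ell},\qquad \gamma_k^2=\sum_\ell u_{k\ell}^2,\qquad v_\ell=\sum_k\frac{U_{k\ell}f_k}{\phi_\ell},\qquad \Theta=\sum_k\int W_kf_k .
$$
We estimate $\Theta$ in three steps.

1. From two batches of $M$ samples per chain, form independent sample means $\hat T^0$ and $\hat T$ of $T$. Set
$$
\alpha_{\ell j}=(\hat T^0_{j\ell}+1/M)^{-1},\qquad \rho_{\ell j}=\alpha_{\ell j}\hat T_{\ell j},\qquad \tau_{\ell j}=1-\alpha_{\ell j}\hat T_{j\ell}.
$$
2. Draw a *pool* of $M$ new samples per chain. At a pool point from chain $j$, evaluate
$$
c_{kj}=\frac1n\sum_\ell\rho_{\ell j}U_{k\ell}+\frac{U_{kj}}{\phi_j^2}\sum_i\tau_{ji}\beta_i,\qquad \omega_j=\min\{n,K\phi_j^2\}.
$$
3. For each $k$, draw $b$ pool points independently with probabilities $\pi_k\propto|c_{kj}|^2\omega_j$, and average $c_{kj}f_k/(M\pi_k)$ over them. The average is taken to be zero if all the $c_{kj}$ vanish. Let $\hat\Theta$ be the sum of these $K$ averages.

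Only the last step evaluates Laplacians, at most $Kb$ of them.

**Proposition 3.4.** *For fixed $U_{k\ell}$ and fixed $f_k\in L^2$, we have $\mathbb E\hat\Theta=\Theta$ and*
$$
\operatorname{Var}\hat\Theta\le\frac Cb\sum_k\Big(\|W_k\|^2+\frac{K^2}M\gamma_k^2\Big)\|f_k\|^2+\frac CM\sum_\ell\|v_\ell\|^2 .
$$

The leading term is the ideal variance (4). The energy estimate of Dual-VMC is $\operatorname{tr}\Lambda^0+\hat\Theta$ with $U_{k\ell}=\hat G_{k\ell}\psi_\ell$. Appendix B.5 gives the choice of $U_{k\ell}$ for the gradient.

### 3.4 Per-iteration efficiency

In the cost model of [1], a forward evaluation costs $O(n_{\mathsf{el}}^3)$ and a Laplacian costs $O(n_{\mathsf{el}}^4)$. For bounded $\kappa$, the network evaluations of Dual-VMC cost $O(Kn_{\mathsf{el}}^4+K^2n_{\mathsf{el}}^3)$ per walker. Those of NES-VMC cost $O(K^2n_{\mathsf{el}}^4)$.

The saving can be larger for the gradient. Suppose that the states occupy disjoint regions, that $h_k$ and $J_k$ live in the region of $\psi_k$, and that $|J_k|=L|\psi_k|$. NES-VMC multiplies the score of each network by the local-energy noise of all $K$ networks. With $K^2B$ Laplacians, its gradient then has variance at least $4(K-1)L^2V/B$. Theorem 3.1(b) reaches this order with $O(B)$ Laplacians after the pilot.

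Part (a) also covers individual levels. The spectral projectors $X_a$ of $\Lambda$ satisfy $\sum_aX_aX_a^\top\preceq\kappa I$, and $\operatorname{tr}X_a\Lambda$ is the $a$-th level times its multiplicity. Given these projectors, one batch estimates all levels with total variance at most $\kappa V/B$.

## 4 Optimality

### 4.1 Laplacians

Consider randomized adaptive algorithms that know the ansatzes completely and access $\mathcal H$ only through values $h_k(x)$ at points of their choice. Call $Q$ *sufficient* if, for every measure space and all ansatzes with condition number at most $\kappa$, some such algorithm has two properties for every $\mathcal H$:

- it uses at most $Q$ Laplacians in expectation;
- it estimates $\mathcal L$ with mean squared error at most $V/B$.

Let $Q(K,\kappa,B)$ be the infimum of the sufficient values.

**Theorem 4.1 (Laplacian complexity).** *For all integers $K,B\ge1$ and all $\kappa\ge1$,*
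$$
c\,\big(K^2+KB\min\{\kappa,K\}\big)\le Q(K,\kappa,B)\le C\,\big(K^2+KB\min\{\kappa,K\}\big).
$$

The lower bound allows biased estimators, and its hard instances satisfy Assumption A under Born sampling. For $\kappa\le K$ and $B\ge K^2$, Dual-VMC is therefore optimal up to a universal constant, although it never sees $\mathsf S$. For $\kappa\ge K$, NES-VMC is optimal. The additive $K^2$ is the price of zero variance in an unknown basis.

### 4.2 Forward evaluations

Now suppose that the algorithm obtains configurations only by sampling from $p_1,\dots,p_K$, and learns about a configuration only through the values $\psi_k(x)$ and $h_k(x)$. Samples are free, and queries may be adaptive. The energy estimate of Dual-VMC under Born sampling is of this type.

**Theorem 4.2 (Evaluation complexity).** *Suppose that such an algorithm estimates $\mathcal L$ with mean squared error at most $V/B$ on every instance with $\mathsf S=I$, using at most $Q$ forward evaluations and Laplacians in total, in expectation. Then $Q\ge K^2B/625$.*

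A random sample size is also necessary for unbiasedness in this model. Take three points with unknown masses $s_1$, $s_2$ and $1-s_1-s_2$. Let $\psi_1=(1,1,1)$ and $\psi_2=(1,1,-1)$, and let $\mathcal H$ multiply by $(1,0,0)$. Then $\mathcal L=s_1/(s_1+s_2)$. An estimator using a bounded number of Born samples has a mean that is polynomial in the masses, so it is biased.

## 5 Conclusion

For well-conditioned ansatzes, the exact subspace energy and its gradient can be estimated at the cost order of per-state methods, without giving up unbiasedness or the zero-variance principle. The cost of the energy estimate is optimal in both Laplacians and forward evaluations. Conditioning determines when the $K^2$ Laplacians per walker of NES-VMC are necessary.

**Limitations.** The results assume exact independent samples and count network evaluations, not matrix arithmetic. The constants are large and unoptimized, and we report no experiments. The derivative-based guide adds a backward pass to each Metropolis step.

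We analyze the estimate at one parameter value and do not prove convergence of training. The gradient flow of $\mathcal L$ in $L^2$ preserves $\mathsf S$, since its velocity is orthogonal to the span, but a restricted network may need explicit control of $\kappa$. As in NES-VMC, ordered states require a diagonalization. The lower bounds concern black-box access to general self-adjoint operators, and do not exclude savings from a shared backbone or from the Coulomb structure.

## Appendix A. Related work

**Subspace methods in VMC.** Ceperley and Bernu [21] estimate overlap and energy matrices under a common guiding function. Pfau et al. [2] obtain an unbiased estimator of $\Lambda$ by determinant sampling. The geometric formulations [8, 9] develop this estimator, and [8] writes $\Lambda$ and $V$ in terms of the dual basis. These methods evaluate every $h_k$ at every configuration. We know of no earlier unbiased zero-variance estimator of $\mathcal L$ from per-state chains, and of no earlier lower bound on the number of Laplacians.

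**Pooling and guiding functions.** The weights $\beta_j$ are the balance heuristic of Veach and Guibas [17]. Gao et al. [7] pool per-state samples to estimate overlaps in a penalty objective, inserting norm ratios obtained by bridge sampling. The relation $Z_\ell T_{\ell j}=Z_jT_{j\ell}$ is the bridge identity [18, 19]. Proposition 3.4 uses it as a mean-zero correction, which makes the estimate exactly unbiased and the variance bound independent of the overlaps. Regularizing the sampling density near nodes is due to Attaccalite and Sorella [20].

**Randomized linear algebra.** The pilot is a conditioned weighted least-squares fit in the style of [12], and Theorem 4.1 uses the sharper sampling result of [11]. Determinant sampling is known in regression as volume sampling [13]. Randomized Neumann series and random truncation are classical [14–16]. Lemma 3.3 supplies the dimension-free variance bound needed here. Lemma C.1 is the standard argument that adaptivity does not help under Gaussian priors [25].

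## Appendix B. Deferred proofs for Section 3

We use (5) throughout. We write $\|f\|^2=\sum_k\|f_k\|^2$, and $\mathbf e_k$ for the coordinate vectors.

### B.1 Proof of Lemma 3.2

Split the sample into two halves, each with $m$ points per chain. Give each half its own empirical norm, with weight $1/m$, and its own Gram matrix. The squared empirical norm of a function $u$ has mean $\int u^2w$, where $w=\sum_j\beta_j/Z_j$. We have $w\le1$ everywhere, and $w\ge1/4$ wherever $\psi\neq0$. So each half has mean Gram matrix at least $\mathsf S/4$.

We use the matrix Chernoff bound [22]. Let independent positive semidefinite $K\times K$ matrices have norm at most $R$, and let the mean of their sum be at least $\mu I$. Then the sum fails to be at least $\mu I/2$ with probability at most $Ke^{-\mu/(8R)}$.

Apply this to the matrices $\mathsf S^{-1/2}\psi\psi^\top\mathsf S^{-1/2}/(mn)$, with $R=\kappa/m$ and $\mu=1/4$. A half is *bad*, meaning that its Gram matrix is not at least $\mathsf S/8$, with probability at most $1/(2\kappa^2)$. Unless both halves are bad, the event $\mathcal G=\{\hat{\mathsf S}\succeq\mathsf S/16\}$ holds. This event implies acceptance, which proves the first claim.

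The difference $z=r_k-f_k$ is the empirical projection of $r_k$ onto the span, so $\|z\|_0\le\|r_k\|_0$. Hence $\|z\|^2\le16\|r_k\|_0^2$ on $\mathcal G$, and $\|z\|^2\le16\kappa^2\|r_k\|_0^2$ on every accepted draw.

Outside $\mathcal G$ both halves are bad. Each half is independent of the other, so
$$
\mathbb E\big[\|r_k\|_0^2\,\mathbf 1_{\mathcal G^c}\big]\le\|r_k\|^2/(2\kappa^2).
$$
Conditional on acceptance, $\mathbb E\|z\|^2\le2(16+8)\|r_k\|^2$. Finally, $z\perp r_k$ gives $\|f_k\|^2=\|r_k\|^2+\|z\|^2$. ∎

### B.2 Proof of Lemma 3.3

Say that a random $K\times K$ matrix $A$ has *level* $w$ if $\operatorname{Var}\operatorname{tr}(AX)\le w\|X\|_F^2$ for all $X$. Applying this entry by entry gives, for any fixed matrix $Y$ and vector $y$,
$$
\mathbb E|Y(A-\mathbb EA)y|^2\le w\|Y\|_F^2|y|^2,\qquad \mathbb E\|Y(A-\mathbb EA)\|_F^2\le Kw\|Y\|_F^2 . \tag{7}
$$

Conjugate every matrix by $Y\mapsto D^{1/2}YD^{-1/2}$, keeping the same names. This changes levels by a factor of at most $4$. Now $\mathsf R=D^{-1/2}\mathsf SD^{-1/2}$ is symmetric, with spectrum in $[1/(4\kappa),\kappa]$. Thus $\bar A=\mathbb EA_i=I-\mathsf R/\kappa$ has norm at most $1-\delta$, and $\|G\|\le4\kappa$.

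*One factor.* Since $|\psi_\ell|\le\phi_\ell$,
$$
\operatorname{Var}(\hat{\mathsf R}_iy)_\ell\le\frac1{m_i}\int(\psi^\top D^{-1/2}y)^2\le\frac\kappa{m_i}|y|^2 .
$$
The rows are independent, so $\hat{\mathsf R}_i/\kappa$ has level $1/m_i$. By (7) and $K/m_i\le\delta/2$,
$$
\mathbb E\|YA_i\|_F^2\le p^{-1}\big((1-\delta)^2+\delta/2\big)\|Y\|_F^2\le p\|Y\|_F^2 . \tag{8}
$$
Hence the series for $\hat G$ converges absolutely in $L^2$, and its mean is $\kappa^{-1}(I-\bar A)^{-1}=G$. The factor $A_i$ has level $w_i=1/m_i$ for $i\le i_0$. For $i>i_0$ it has level $w_i=K$, by Cauchy–Schwarz and (8) with $Y=I$.

*The series.* Telescoping each product and summing over $t$ gives
$$
\hat G-G=\sum_{i\ge1}A_1\cdots A_{i-1}(A_i-\bar A)\,G .
$$
The summands are martingale differences. By cyclicity of the trace and (8),
$$
\operatorname{Var}\operatorname{tr}(\hat GX)\le\sum_iw_i\,\mathbb E\|GXA_1\cdots A_{i-1}\|_F^2\le16\kappa^2\|X\|_F^2\sum_iw_ip^{i-1}.
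$$
The terms with $i\le i_0$ sum to at most $M^{-1}/(1-\sqrt p)\le4/(\delta M)$. The others sum to $2Kp^{i_0}/\delta\le2/(\delta M)$. This proves the variance bound.

*Cost.* The expected number of nonzero factors before the sum ends is at most $i_0+2/\delta$. The expected number of samples per chain is therefore at most
$$
(i_0+2/\delta)(2K/\delta+1)+4M/\delta\le C\kappa^4M,
$$
where we used $M\ge K^2$. ∎

### B.3 Proof of Proposition 3.4

By (5), $T_{\ell j}\le4T_{j\ell}$ for all $\ell,j$.

*Moments of the coefficients.* Put $d_{\ell j}=\rho_{\ell j}-Z_j/Z_\ell$. We claim that
$$
T_{j\ell}^2\,\mathbb E\alpha_{\ell j}^2\le C,\qquad \mathbb E\tau_{\ell j}^2+\mathbb Ed_{\ell j}^2\le\frac C{1+MT_{j\ell}},\qquad \mathbb E\rho_{\ell j}^2\le C. \tag{9}
$$
Let $\mu=MT_{j\ell}$ and $\nu^0=M\hat T^0_{j\ell}$. The latter is a sum of independent variables in $[0,1]$ with mean $\mu$. Hence $\operatorname{Var}\nu^0\le\mu$ and $\mathbb P(\nu^0<\mu/2)\le e^{-\mu/8}$. It follows that $\mathbb E(1+\nu^0)^{-2}\le C(1+\mu)^{-2}$, which is the first bound.

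Let $\nu$ be independent of $\nu^0$, with mean $\mu$ and variance at most $4\mu$. Splitting on the event $\nu^0<\mu/2$ gives
$$
\mathbb E\Big(1-\frac\nu{1+\nu^0}\Big)^2\le\frac{1+5\mu}{(1+\mu/2)^2}+\big((1+\mu)^2+4\mu\big)e^{-\mu/8}\le\frac C{1+\mu}.
$$
The choice $\nu=M\hat T_{j\ell}$ bounds $\tau_{\ell j}$. The choice $\nu=M\hat T_{\ell j}Z_\ell/Z_j$ bounds $d_{\ell j}$, and hence $\rho_{\ell j}$. This proves (9).

We now take the three steps of the estimator in order. The variance of $\hat\Theta$ is the sum of their contributions.

*Step 1: the coefficients.* Let $y_{\ell j}=\int\beta_j\phi_\ell v_\ell$, so that $\Theta=\sum_{\ell,j}y_{\ell j}/Z_\ell$. Conditional on step 1, the mean of $\hat\Theta$ is
$$
\sum_{k,j}\int q_jc_{kj}f_k=\sum_{\ell,j}\Big(\frac{\rho_{\ell j}}{Z_j}+\frac{\tau_{\ell j}}{Z_\ell}\Big)y_{\ell j}=\Theta+\sum_{\ell,j}\alpha_{\ell j}\Big(\frac{\hat T_{\ell j}}{Z_j}-\frac{\hat T_{j\ell}}{Z_\ell}\Big)y_{\ell j}.
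$$
The last parenthesis has mean zero and is independent of $\alpha$. This proves unbiasedness.

The rows of $\hat T$ are independent, and $\sum_j\beta_j=1$. By Jensen's inequality, any fixed vectors $a_{\ell j}$ satisfy
$$
\operatorname{Var}\sum_{\ell,j}\hat T_{\ell j}a_{\ell j}\le\frac1M\sum_{\ell,j}T_{\ell j}|a_{\ell j}|^2 .
$$
Cauchy–Schwarz gives $|y_{\ell j}|^2\le Z_\ell T_{\ell j}\int\beta_j|v_\ell|^2$. By (9), step 1 contributes at most
$$
\frac CM\sum_{\ell,j}T_{j\ell}^2\,\mathbb E\alpha_{\ell j}^2\int\beta_j|v_\ell|^2\le\frac CM\sum_\ell\|v_\ell\|^2 .
$$

*Step 2: the pool.* We have
$$
\sum_kc_{kj}f_k=\frac1n\sum_\ell\rho_{\ell j}\phi_\ell v_\ell+\frac{v_j}{\phi_j}\sum_i\tau_{ji}\beta_i .
$$
By Cauchy–Schwarz and $Z_j\ge1$,
$$
q_j\Big|\sum_kc_{kj}f_k\Big|^2\le2\beta_j\Big(\sum_\ell\rho_{\ell j}^2\beta_\ell\Big)\sum_\ell|v_\ell|^2+2|v_j|^2\sum_i\tau_{ji}^2\beta_i .
$$
Summing over $j$ and using (9) gives
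$$
\mathbb E\sum_j\int q_j\Big|\sum_kc_{kj}f_k\Big|^2\le C\sum_\ell\|v_\ell\|^2. \tag{10}
$$
The pool points are independent, so step 2 contributes at most $1/M$ times (10).

*Step 3: resampling.* Given the pool, the $k$-th average has variance at most
$$
\frac1b\Big(\frac1M\sum_{\text{pool}}|c_{kj}|^2\omega_j\Big)\Big(\frac1M\sum_{\text{pool}}\frac{f_k^2}{\omega_j}\Big).
$$
Since $q_j/\omega_j\le\beta_j+1/K$, the second parenthesis has mean at most $2\|f_k\|^2$. Conditional on step 1, the first has mean $\Gamma_k=\sum_j\int q_j\omega_j|c_{kj}|^2$.

Expand the product of the two sums. Pairs of distinct points are independent and contribute at most $2\|f_k\|^2\,\mathbb E\Gamma_k$. Pairs of equal points contribute at most $C\gamma_k^2\|f_k\|^2/M$, by (10) with all other $f_{k'}$ set to zero.

To bound $\Gamma_k$, write
$$
c_{kj}=\frac{Z_jW_k}n+\frac1n\sum_\ell d_{\ell j}U_{k\ell}+\frac{U_{kj}}{\phi_j^2}\sum_i\tau_{ji}\beta_i .
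$$
Use $\omega_j\le n$ for the first two terms and $\omega_j\le K\phi_j^2$ for the third. Cauchy–Schwarz gives
$$
\frac{\Gamma_k}3\le4\|W_k\|^2+\gamma_k^2\sum_{j,\ell}T_{j\ell}d_{\ell j}^2+K\sum_ju_{kj}^2\sum_iT_{ji}\tau_{ji}^2 .
$$
By (9), each $T_{j\ell}d_{\ell j}^2$ and each $T_{ji}\tau_{ji}^2$ has mean at most $C/M$. Hence $\mathbb E\Gamma_k\le C(\|W_k\|^2+K^2\gamma_k^2/M)$. Adding the three contributions proves the proposition. ∎

### B.4 Proof of Theorem 3.1(a)

Condition on the pilot and put $N_{\ell k}=\langle\psi_\ell,f_k\rangle/Z_\ell$. Then $\Lambda=\Lambda^0+GN$, and Bessel's inequality gives $\|N\|_F^2\le\kappa\|f\|^2$.

Apply Proposition 3.4, conditional on $\hat G$, to $U_{k\ell}=((X_a\hat G)_{k\ell}\psi_\ell)_a$. The energy is the case of a single matrix $X_1=I$. Then $\Theta_a=\operatorname{tr}(X_a\hat GN)$, so $\operatorname{tr}(X_a\Lambda^0)+\hat\Theta_a$ is unbiased for $\operatorname{tr}X_a\Lambda$, whatever the pilot. By Lemma 3.3,
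$$
\operatorname{Var}\Theta\le\varepsilon\sum_a\|NX_a\|_F^2\le\varepsilon\kappa\|f\|^2 .
$$

Let $Y_k$ be the matrix with rows $\mathbf e_k^\top X_a$, so that $\|Y_k\|_F\le1$. Then
$$
W_k=Y_k\hat GD^{-1}\psi,\qquad \gamma_k=\|Y_k\hat G\|_F,\qquad \sum_\ell|v_\ell|^2\le\sum_a|f^\top X_a\hat G|^2 .
$$
Using $GD^{-1}=\mathsf S^{-1}$, (5) and (7), we obtain
$$
\mathbb E\|W_k\|^2\le\|\mathsf S^{-1}\|+\kappa K\varepsilon,\qquad \mathbb E\gamma_k^2\le16\kappa^2+K\varepsilon,\qquad \mathbb E\sum_\ell\|v_\ell\|^2\le(16\kappa^2+K\varepsilon)\|f\|^2 .
$$
Take $M\ge\kappa^6K^2$ and note that $\|\mathsf S^{-1}\|\ge1$. The variance given the pilot is then at most $C(\|\mathsf S^{-1}\|/b+\kappa^5/M)\|f\|^2$.

Lemma 3.2 and (1) give $\mathbb E\|f\|^2\le49\|\mathsf S\|V$. The total variance is therefore at most $C(\kappa/b+\kappa^6/M)V$. Choose $b=\lceil C_0\kappa B\rceil$ and $M=\lceil C_0\kappa^6B\rceil$ with a large universal $C_0$. Each sample needs $O(K)$ evaluations, so the costs follow from Lemmas 3.2 and 3.3. ∎

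### B.5 Proof of Theorem 3.1(b)

Condition on the pilot, take $M\ge K^2$, and keep $N$ as above. Define
$$
F_j=\frac1{Z_j}\int J_j\psi^\top,\qquad N'_j=\frac1{Z_j}\int J_jf^\top .
$$
Since $(1-P)f_k=r_k$, we have $Z_j(N_j'-F_jGN)=\int J_jr^\top$. Equation (2) becomes
$$
\nabla_{\theta_j}\mathcal L=2\,(N'_j-F_jGN)\,G\mathbf e_j . \tag{11}
$$

Let $\hat F_j$ be the mean of $J_j\psi^\top/\phi_j^2$ over $M$ fresh samples from chain $j$. Let $\check G$ be an independent copy of $\hat G$, and set $Y_j=\hat F_j\check G$. From $|J_j|\le L\phi_j$,
$$
\|N_j'\|_F^2\le L^2\|f\|^2,\qquad \|F_j\|_F^2\le\kappa L^2,\qquad \operatorname{Var}(\hat F_jy)\le\kappa L^2|y|^2/M .
$$
With (7), this shows that $\mathbb E\|\hat F_j\|_F^2$ and $\mathbb E\|Y_j\|_F^2$ are at most $C_\kappa L^2$.

Apply Proposition 3.4 to the functions $U_{k\ell}$ whose $j$-th block is
$$
2\hat G_{kj}\big(\mathbf 1\{j=\ell\}J_j-\psi_\ell Y_j\mathbf e_\ell\big).
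$$
The $j$-th block of $\Theta$ is $\Theta_j=2(N_j'-Y_jN)\hat G\mathbf e_j$. By independence, its mean is (11). Moreover,
$$
\tfrac12(\Theta_j-\mathbb E\Theta_j)=(N_j'-Y_jN)(\hat G-G)\mathbf e_j-\hat F_j(\check G-G)NG\mathbf e_j-(\hat F_j-F_j)GNG\mathbf e_j .
$$
By (7) and the bounds above, each term has second moment at most $C_\kappa L^2\|f\|^2/M$. Thus $\operatorname{Var}\Theta\le C_\kappa KL^2\|f\|^2/M$.

For the conditional variance, we may take $u_{k\ell}^2=8L^2\hat G_{k\ell}^2+8\sum_j\hat G_{kj}^2|Y_j\mathbf e_\ell|^2$. Then
$$
\gamma_k^2=8\sum_j\hat G_{kj}^2\big(L^2+\|Y_j\|_F^2\big),\qquad \|W_k\|^2\le\kappa\gamma_k^2,\qquad \sum_\ell\|v_\ell\|^2\le\|f\|^2\sum_k\gamma_k^2 .
$$
Independence and (7) give $\mathbb E\gamma_k^2\le C_\kappa L^2$. Averaging over the pilot, the total variance is at most
$$
C_\kappa L^2V\Big(\frac1b+\frac KM\Big).
$$
Choose $b=\lceil C_\kappa'B/K\rceil$ and $M=\lceil C_\kappa'B\rceil$ with $C_\kappa'$ a sufficiently large polynomial in $\kappa$. This gives the stated variance and costs.

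Adding a constant to $\mathcal H$ adds the same multiple of $I$ to $\Lambda^0$. The functions $f_k$, and hence the gradient estimate, do not change. ∎

## Appendix C. Deferred proofs for Section 4

Any functions $h_k\in L^2$ for which $[\langle\psi_\ell,h_k\rangle]$ is symmetric come from a self-adjoint operator. Indeed, let $\mathcal F\psi_k=h_k$ and $\mathcal F(1-P)=0$. Then $\mathcal H=\mathcal F+\mathcal F^*-P\mathcal F$ is bounded and symmetric, and $\mathcal H\psi_k=h_k$. We therefore specify instances through $h$.

### C.1 The upper bound in Theorem 4.1

NES-VMC shows that $K^2B$ is sufficient.

For the other bound we use [11, Theorem 1.1, Eq. (1)] with $16K$ points. For any $K$-dimensional subspace of $L^2$ of a probability measure, it gives random points and weights that depend only on the subspace. The weighted least-squares fit of any function at these points has expected squared error at most $9$ times that of the orthogonal projection. A $\sigma$-finite measure reduces to this case after dividing all functions by the square root of a positive probability density.

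Fitting every $h_k$ takes $16K^2$ Laplacians and gives $\Lambda^0$ with $\mathbb E\|f_k\|^2\le9\|r_k\|^2$. The ansatzes are known, so the ideal estimator of Section 3.1 can be run. By (4) and (1), its variance is at most $9\kappa V/b$. Hence $16K^2+K\lceil9\kappa B\rceil$ is sufficient. ∎

### C.2 The lower bound in Theorem 4.1

**Lemma C.1.** *Let the configuration space be finite, and let $(\mathcal L,h)$ be jointly Gaussian. For a fixed set $\mathcal T$ of queries, let $v(\mathcal T)$ be the conditional variance of $\mathcal L$ given their answers. An adaptive algorithm that ends with the random query set $\hat{\mathcal T}$ has average squared error at least $\mathbb E\,v(\hat{\mathcal T})$.*

*Proof.* Fix the random seed. The event $\{\hat{\mathcal T}=\mathcal T\}$, and the output on this event, depend only on the answers to $\mathcal T$. Conditional on these answers, $\mathcal L$ has the deterministic variance $v(\mathcal T)$. Sum over $\mathcal T$ and average over the seed. ∎

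Let $Q$ be sufficient. We prove that $Q\ge K^2/4$ for $K\ge2$, and that $Q\ge cKB\min\{\kappa,K\}$ for all $K$. Together these give the theorem.

#### C.2.1 The cost of zero variance

Take $K$ points with counting measure, and set $\psi_k(x)=O_{xk}$ for an orthogonal matrix $O$ to be chosen. Let $\mathcal H$ be a nondegenerate Gaussian symmetric matrix. Then $\mathsf S=I$, $V=0$ and $\mathcal L=\operatorname{tr}\mathcal H$. The algorithm must be exact, so Lemma C.1 gives $v(\hat{\mathcal T})=0$ almost surely.

The equality $v(\mathcal T)=0$ holds exactly when $\operatorname{tr}\mathcal H$ is a linear combination of the entries of $\mathcal HO$ in $\mathcal T$. Equivalently, some matrix $E$ supported on $\mathcal T$ satisfies $OE^\top=I+A$ with $A$ antisymmetric. Since $I+A$ is invertible, this implies
$$
A^2=I-EE^\top,\qquad O=(I+A)(E^\top)^{-1}. \tag{12}
$$

Fix $E$ and consider the antisymmetric solutions $A$ of the first equation. Each preserves the eigenspaces of $I-EE^\top$ and vanishes on its kernel. On an eigenspace with eigenvalue $-s^2<0$, the matrix $A/s$ is an orthogonal complex structure. That eigenspace has even dimension $2d$, and such structures form the manifold $\mathrm O(2d)/\mathrm U(d)$, of dimension $d(d-1)$. The numbers $d$ sum to at most $K/2$, so the solutions form a set of dimension at most $K(K-2)/4$.

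We use two facts on semialgebraic sets [24]. The dimension of a set is at most that of its projection plus the largest dimension of a fiber, and semialgebraic maps do not increase dimension. The matrices $O$ of the form (12) therefore make up a set of dimension at most $|\mathcal T|+K(K-2)/4$.

If $|\mathcal T|<K^2/4$, this is less than $K(K-1)/2$, the dimension of the orthogonal group. There are finitely many $\mathcal T$, so some $O$ avoids all these sets. For this $O$, the algorithm makes at least $K^2/4$ queries almost surely. ∎

#### C.2.2 The cost of ill-conditioning

*A family of instances.* Let $u$ be uniform on a finite list of vectors in $\mathbb R^K$, with $\Sigma=\mathbb E\,uu^\top$ invertible. The configuration space consists of $n_0\ge4Q$ copies of each entry of the list, with the uniform probability measure. Set $\psi=\Sigma^{-1}u$, so that $\mathsf S=\Sigma^{-1}$.

At each configuration, draw independently $z\sim\mathcal N(0,uu^\top+\mathsf S)$. Let $\bar z$ be the mean of $z$ over the $n_0$ copies of the same entry. Draw an independent scalar $\zeta\sim\mathcal N(0,t^2)$, and set
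$$
h=\zeta u+z-\bar z .
$$
The noise $z-\bar z$ is exactly orthogonal to every $\psi_k$. Hence $[\langle\psi_\ell,h_k\rangle]=\zeta I$ is symmetric, $r=z-\bar z$, and
$$
\mathcal L=\zeta\operatorname{tr}\Sigma,\qquad \mathbb EV\le\operatorname{tr}\Sigma^2+K .
$$

Suppose that some $\mu>0$ satisfies, for every listed $u$ and every nonempty $A\subseteq[K]$,
$$
\min\{1,\ u_A^\top(\mathsf S_{AA})^{-1}u_A\}\le|A|/\mu . \tag{13}
$$

Let $|\mathcal T|\le2Q$, and let $A_x$ be the set of indices queried at configuration $x$. At most $n_0/2$ copies of each entry are queried. Restricted to these copies, the centering matrix $I-\mathbf 1\mathbf 1^\top/n_0$ is at least $I/2$. The noise covariance on $\mathcal T$ is therefore at least $\frac12\bigoplus_x(uu^\top+\mathsf S)_{A_xA_x}$.

The posterior precision of $\zeta$ is consequently at most
$$
t^{-2}+2\sum_xu_{A_x}^\top\big((uu^\top+\mathsf S)_{A_xA_x}\big)^{-1}u_{A_x}\le t^{-2}+\frac{4Q}\mu ,
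$$
where we used the Sherman–Morrison formula and (13).

By Markov's inequality, $|\hat{\mathcal T}|\le2Q$ with probability at least $1/2$. Lemma C.1 and the assumed error bound give
$$
\frac{\operatorname{tr}\Sigma^2+K}B\ge\frac{(\operatorname{tr}\Sigma)^2}{2(t^{-2}+4Q/\mu)} .
$$
If $\operatorname{tr}\Sigma\ge K$ and $\|\Sigma\|\le C$, letting $t\to\infty$ yields $Q\ge c\mu KB$. It remains to find a list with $\mu\ge c\min\{\kappa,K\}$ and condition number at most $\kappa$.

*Bounded $\kappa$ or $K$.* The list $\{\pm1\}^K$ has $\Sigma=I$ and $\mu=1$. This settles the case in which $\kappa$ or $K$ is below a universal constant.

*Large $\kappa$ and $K$.* Let $m=\lfloor c_0K\rfloor$ for a small universal $c_0$, with $K\ge1/c_0$. There is a matrix $Y\in\{\pm1\}^{K\times m}$ such that
$$
\tfrac K2I\preceq Y^\top Y\preceq2KI,\qquad \|Y_A\|^2\le K/4\quad\text{for every set $A$ of at most $m$ rows}. \tag{14}
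$$

To see this, choose the signs independently at random. For a $d\times m$ sign matrix with $d\ge m$, all singular values lie within $C(\sqrt m+s)$ of $\sqrt d$ with probability at least $1-2e^{-s^2}$ [23, Theorem 4.6.1]. Take $s^2=m\log(eK/m)+2$, and apply a union bound to $Y$ and its $\binom Km$ square submatrices. The failure probability is at most $4e^{-2}<1$. For small $c_0$, the resulting bounds imply (14).

Put $C_1=1+4/c_0$, assume $\kappa\ge C_1$, and let $\lambda=C_1/\kappa\le1$. Use the list
$$
u=Y\mathbf e_j+\sqrt\lambda\,\sigma,\qquad j\in[m],\quad \sigma\in\{\pm1\}^K .
$$
Then $|u_k|\le2$ and $\Sigma=YY^\top/m+\lambda I$. So $\operatorname{tr}\Sigma\ge K$, $\|\Sigma\|\le C_1$, and the condition number is at most $\kappa$.

Let $\Pi$ be the orthogonal projection onto the columns of $Y$. Then $\mathsf S\succeq(I-\Pi)/\lambda$. For $|A|\le m$, (14) gives
$$
\Pi_{AA}=Y_A(Y^\top Y)^{-1}Y_A^\top\preceq I/2 .
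$$
Hence $\mathsf S_{AA}\succeq I/(2\lambda)$ and $u_A^\top(\mathsf S_{AA})^{-1}u_A\le8\lambda|A|$. For $|A|>m$, we use $1\le|A|/m$. Thus (13) holds with $\mu=\min\{1/(8\lambda),m\}\ge c\min\{\kappa,K\}$.

Finally, every $\mathsf S_{kk}$ lies in $[1/(2\lambda),1/\lambda]$, so these instances satisfy Assumption A. ∎

### C.3 Proof of Theorem 4.2

Let the configurations be pairs $(y,\xi)\in\mathbb R^K\times\mathbb R$, with the standard Gaussian measure. Let $\Omega_{k\ell}=1/(k+\ell)$. This is a symmetric Cauchy matrix, so all its square submatrices are invertible. For $t>0$ and $\zeta=\pm\eta$, where $\eta^2=20/(KB)$, set
$$
\psi=y,\qquad h=(t\Omega+aI)y,\qquad a=\zeta+\xi .
$$
Then $\mathsf S=I$, $\mathcal L=t\operatorname{tr}\Omega+K\zeta$, $r=\xi y$ and $V=K$.

*A test for $\zeta$.* Compare the estimate with $t\operatorname{tr}\Omega$, and stop the algorithm if it attempts more than $20Q$ evaluations. By the Chebyshev and Markov inequalities, this test errs with probability at most $1/10$ under either sign. The two laws of its output are therefore at total variation distance at least $4/5$, for every $t$.

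*An ideal experiment.* At a configuration drawn from any $p_j$, the vector $y$ has a Lebesgue density that does not depend on $\zeta$. The scalar $a\sim\mathcal N(\zeta,1)$ is independent of $y$. After dividing $h$ by $t$, the $2K$ possible answers are the entries of
$$
\begin{pmatrix}I\\ \Omega+aI/t\end{pmatrix}y .
$$
Any $K$ rows of $\binom I\Omega$ are linearly independent. Fix a set $\mathcal T$ of $K$ rows. For almost every $a$, the value of $a$ and the answers on $\mathcal T$ determine $y$, and hence all other answers.

Linear changes of variables act continuously on $L^1$. So, as $t\to\infty$, the joint law of $a$ and the answers on $\mathcal T$ converges in total variation to that of $\big(a,\binom I\Omega_{\mathcal T}y\big)$. Let $\epsilon_t\to0$ be the sum of the $L^1$ distances between these laws, over all $\mathcal T$, all $j$ and both signs of $\zeta$.

In the ideal experiment, the first $K$ distinct queries at a configuration are answered from $\binom I\Omega y$. At the next distinct query, $a$ is drawn. That query and all later ones are answered by the same function of $a$ and the first $K$ answers as in the real experiment.

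Replacing one real configuration by an ideal one changes the law of the output by at most $\epsilon_t$. This holds for adaptive queries, by summing over the possible sets $\mathcal T$ of the first $K$ queries. At most $20Q$ configurations are queried, so the two experiments differ by at most $20Q\epsilon_t$.

*Conclusion.* In the ideal experiment, the output depends on $\zeta$ only through at most $s=20Q/(K+1)$ independent $\mathcal N(\zeta,1)$ variables. By Pinsker's inequality, its laws under the two signs are at distance at most $\eta\sqrt s$. Letting $t\to\infty$ gives $\eta\sqrt s\ge4/5$. Therefore
$$
Q\ge\frac{K(K+1)B}{625}\ge\frac{K^2B}{625}. \qquad ∎
$$
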